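# Tight Spectral Regret Bounds for Adversarial Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order regret bounds for adversarial linear bandits summarize the variation of the losses by one number. We keep the whole variation matrix and ask how the regret depends on its spectrum. For the Euclidean ball and $T\ge d^3$, we determine the minimax regret for every spectrum, up to polylogarithmic factors. It is the trace norm of the matrix of prediction errors, which is the bound of full-matrix AdaGrad under full information, plus an explicit price for not knowing the singular vectors. An efficient algorithm attains this rate without knowing the spectrum, up to an additive $\tilde O(d^{2/3}T^{1/3})$. Its guarantee holds with high probability, against adaptive adversaries, for the realized errors. The same method recovers the full-matrix AdaGrad bound for online convex optimization from one directional derivative per round, up to logarithmic factors and an additive $d^2$.

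## 1 Introduction

In the *adversarial linear bandit problem*, a player picks an action $a_t\in\mathcal A\subseteq\mathbb R^d$ in each of $T$ rounds. Of the adversary's loss vector $\ell_t$, it sees only the number $\langle\ell_t,a_t\rangle$. Its regret is

$$R_T=\max_{a^*\in\mathcal A}\sum_{t=1}^T\langle\ell_t,a_t-a^*\rangle.\tag{1}$$

Ito, Hirahara, Soma and Yoshida [10] bound the expected regret in terms of the errors $g_t=\ell_t-m_t$, where $m_t$ is a given prediction or the average loss vector. Let $G$ be the $d\times T$ matrix with columns $g_t$. On the Euclidean unit ball $\mathbb B^d$, their results give $\tilde O(d\|G\|_F+d^{3/2})$. This bound uses only the trace of the *variation matrix* $GG^\top$, so it cannot distinguish errors that favor a few directions from errors that point everywhere. We ask:

> What is the optimal regret as a function of the singular values $\sigma_1\ge\dots\ge\sigma_d$ of $G$, when its singular vectors are unknown?

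On some action sets the spectrum is of no use. On $\mathbb B^{d-1}\times\{1\}$, noise in the last coordinate simulates a stochastic linear bandit. The variation matrix then has rank one, yet the regret is $\tilde\Omega(d\sqrt T)$ for large $T$ [13, Theorem 24.2]. On the centered ball, we show that the spectrum can remove the dimension from the leading term.

### Our contributions

For $0\le k\le d$, define

$$N_k(G)=\sum_{i=1}^d\sigma_i+\Big(d\sum_{i>k}\sigma_i^2\Big)^{1/2}.\tag{2}$$

Thus $N_d(G)$ is the trace norm $\|G\|_{\rm tr}=\operatorname{tr}(GG^\top)^{1/2}$, and $N_k(G)\le2\sqrt d\|G\|_F$ for all $k$.

**Table 1:** Regret bounds on the ball, without logarithmic factors. Under query feedback, the player observes $\langle\ell_t,z_t\rangle$ for a direction $z_t$ that it need not play.

| Setting | Previous upper bounds | This paper |
|---|---|---|
| Predictable sequence | $d\lVert G\rVert_F+d^{3/2}$ [10]; $\sqrt{dT}$ [2; 16] | $\min_{k\ge1}\{N_k+(dk)^{2/3}T^{1/3}\}$ **[Theorem 1]** |
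| Second order | as above; $\sqrt{dT\operatorname{tr}\mathrm{Cov}(\ell_1)}+dT^{1/3}$ for i.i.d. losses [7] | the same bound **[Theorem 2]** |
| Query feedback | $\sqrt{dT}$ [6; 19] | $\min_{k\ge1}\{N_k+dk\}$ **[Theorem 3]** |

1. **A trace-norm bound.** One algorithm achieves its bound for all $k\ge1$ at once. Taking $k=d$ gives $\tilde O(\|G\|_{\rm tr}+d^{4/3}T^{1/3})$. Taking $k=1$ gives $\tilde O(\sqrt d\|G\|_F+d^{2/3}T^{1/3})$, which recovers the high-probability rate of [16] and improves on [7] without a stochastic assumption.

2. **AdaGrad from one directional derivative.** Under query feedback, we obtain $\tilde O(\|G\|_{\rm tr}+d^2)$ on every compact convex subset of the ball. This extends to convex losses, with $G$ the matrix of gradients at the iterates.

3. **Tightness for every spectrum.** With $k=0$ included in the minimum, the last column of Table 1 is the minimax regret for predictable sequences in both feedback models (Theorem 4). For example, $\sigma_i=\sqrt T/(2i)$ gives bandit regret $\tilde\Theta(\sqrt T+d^{4/7}T^{3/7})$, whereas the earlier bounds give $\sqrt{dT}$ at best.

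The main difficulty is circular. A good exploration distribution depends on $GG^\top$, while the accuracy with which $GG^\top$ can be estimated depends on the exploration distribution. We explore with covariance $\epsilon\hat A^{-1}+\alpha\hat A^{-1/2}$, where $\hat A$ is the current estimate of $A=\epsilon I+GG^\top$. The second term makes the loss estimates accurate. The first keeps the noise in $\hat A$ small relative to $A$ in every direction, so that $\hat A$ stays within a factor of two of $A$ at all times.

## 2 Related Work

Variation bounds for linear bandits are due to Hazan and Kale [9], and bounds with predictions to Rakhlin and Sridharan [18]. Both were made worst-case optimal in [10]. On the ball, Bubeck, Cesa-Bianchi and Kakade [2] obtained $\tilde O(\sqrt{dT})$, and a matching lower bound is proved in [11]. We use the potential function of [2] and its split between exploring and exploiting rounds.

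The closest results are two recent ones. Mayo [16] proved $\tilde O(\sqrt{dT})$ with high probability against adaptive adversaries, together with a bound in terms of a scalar second-order statistic. We borrow that paper's idea of shrinking the cumulative estimate to pay for estimation noise, which builds on [14; 20]. Our rule for when to shrink is simpler and loses logarithmic factors. Ezer, Peled-Cohen and Mansour [7] treat i.i.d. losses, with bounds on the ball that depend on the trace of the covariance.

Full-matrix AdaGrad [5] has regret $O(\|G\|_{\rm tr})$ when it sees the gradients. Guided evolution strategies [15] tilt random search toward a gradient subspace, whereas our sampling covariance is smallest there. Covariance estimation from random projections is studied in [1], and related matrix estimators appear in bandit PCA [12]. Using a spectral approximation to control its own next update is reminiscent of online row sampling [3]. One of our lower bounds combines the van Trees inequality [8] with Hardy's inequality.

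## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms. Fix $\delta\in(0,1)$ and put $\lambda=C_0\log(2dT/\delta)$, where $C_0$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ do not depend on $C_0$. The notation $\tilde O$ hides powers of $\lambda$, and $\mathbf E_t$ is expectation given everything determined before the player's random draws in round $t$.

**Lemma 1** (standard facts).

(a) *If $w\sim\mathcal N(0,I)$ and $P\succeq0$, then $\mathbf E[\langle h,w\rangle^2ww^\top]=\|h\|^2I+2hh^\top$ and $\Pr[w^\top Pw>\lambda\operatorname{tr}P]\le\sqrt2e^{-\lambda/4}$.*

*For an adapted sequence $X_t$, each of the following holds for all partial sums with probability at least $1-2e^{-\lambda}$.*

(b) *If $0\le X_t\le b$, then $\sum X_t\le2\sum\mathbf E_tX_t+\lambda b$ and $\sum\mathbf E_tX_t\le2\sum X_t+2\lambda b$.*

(c) *If $|X_t|\le1$, $\mathbf E_tX_t=0$ and $0<\eta\le1$, then $\sum X_t\le\eta\sum\mathbf E_tX_t^2+\lambda/\eta$.*

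(d) *If the $X_t$ are vectors with $\mathbf E_tX_t=0$, $\|X_t\|\le b$ and $\sum\mathbf E_t\|X_t\|^2\le v$, then $\|\sum X_t\|\le\sqrt{2\lambda v}+\lambda b$.*

Parts (b) and (c) are the usual exponential supermartingale bounds. Part (d) follows from [17, Theorem 3.4].

### 3.1 Adversarial linear bandits

We assume $d\ge2$ and $\|\ell_t\|,\|m_t\|\le1$. The adversary may choose both vectors based on the past, and $m_t$ is revealed before the player acts.

Under *bandit feedback*, $\mathcal A=\mathbb B^d$ and the player observes $\langle\ell_t,a_t\rangle$ exactly. Under *query feedback*, $\mathcal A\subseteq\mathbb B^d$ is any compact convex set. The player chooses $a_t\in\mathcal A$ and $z_t\in\mathbb R^d$, and observes only $\langle\ell_t,z_t\rangle$.

## 4 Algorithms and Regret Upper Bounds

Section 4.1 describes the estimator shared by all our algorithms. Sections 4.2 to 4.4 derive the three upper bounds from it.

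### 4.1 Tracking the variation matrix

The estimator runs in phases, and we number rounds from the start of the current phase. A phase has a regret budget $B\le T$ and an exploration floor $\gamma\le1$ satisfying

$$B\sqrt\gamma\ge\lambda^2d.\tag{3}$$

Put $\alpha=B/d$, $\epsilon=\max\{\lambda B/\sqrt\gamma,\alpha^2\}$ and $\hat A_1=\epsilon I$.

In round $t$, the estimator is given a predictable rate $\gamma_t\in[\gamma,1]$. It draws $\chi_t\sim\mathrm{Bernoulli}(\gamma_t)$ and $w_t\sim\mathcal N(0,I)$ independently, and sets

$$M_t=\epsilon\hat A_t^{-1}+\alpha\hat A_t^{-1/2},\qquad z_t=M_t^{1/2}w_t,\qquad y_t=\langle g_t,z_t\rangle.$$

It needs to observe $y_t$ only if $\chi_t=1$. It then computes

$$\hat g_t=\frac{\chi_ty_t}{\gamma_t}M_t^{-1/2}w_t,\qquad c_t=\frac{\chi_ty_t^2}{\gamma_t},\qquad \hat A_{t+1}=\hat A_t+\frac{c_t}2M_t^{-1/2}(w_tw_t^\top-I)M_t^{-1/2},$$

and $\hat\ell_t=m_t+\hat g_t$. With $s_t=g_t^\top M_tg_t$, Lemma 1(a) gives

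$$\mathbf E_t\hat g_t=g_t,\quad\mathbf E_tc_t=s_t,\quad\mathbf E_t[\hat A_{t+1}-\hat A_t]=g_tg_t^\top,\quad\gamma_t\mathbf E_t\|\hat g_t\|^2\le3s_t\operatorname{tr}M_t^{-1}.\tag{4}$$

The estimator *stops* after round $t$ unless all of the following hold:

$$d\sum_{i\le t}c_i\le B^2,\qquad\hat A_{t+1}\succeq\frac\epsilon2I,\qquad\operatorname{tr}M_{t+1}^{-1}\le4d.\tag{5}$$

**Lemma 2.** *Let $A_t=\epsilon I+\sum_{i<t}g_ig_i^\top$. Fix at most $\lambda^3$ predictable sequences of linear maps $J_t$ with $\|J_t\|\le\sqrt{\gamma_t}$. With probability at least $1-e^{-\lambda/8}$, the following hold throughout the phase.*

(i) *$\frac12A_t\preceq\hat A_t\preceq2A_t$, including after the last update.*

(ii) *$\sum\gamma_t\|\hat g_t\|^2=O(B^2)$ and $\sum\|g_t\|^2=O(B^2)$.*

(iii) *For each of the fixed sequences, all partial sums satisfy $\|\sum J_t(\hat g_t-g_t)\|\le\Xi$, where $\Xi=O(\sqrt\lambda B)$.*

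(iv) *If the estimator stops, the error matrix $G'$ of the phase satisfies*

$$B\le100\big(N_k(G')+\lambda^2dk/\sqrt\gamma\big)\qquad\text{for all }1\le k\le d.\tag{6}$$

The proof is in Appendix A. Deleting columns cannot increase singular values, so $N_k(G')\le N_k(G)$.

### 4.2 Algorithm with predicted loss vectors

For a state $\theta\in\mathbb R^d$, define its target action, exploration rate and *level* by

$$x(\theta)=\frac{-\theta}{B+\|\theta\|},\qquad q(\theta)=\max\Big\{\frac B{B+\|\theta\|},\frac BT\Big\},\qquad j(\theta)=\Big\lfloor\log_2\frac1{q(\theta)}\Big\rfloor.$$

For each level $j$, the algorithm keeps a ball with center $o_j$ and radius $\rho_j$ that contains all target actions used at that level. It halves the state whenever a ball is created or enlarged.

**Algorithm 1.** Start with $B=(2\lambda^4d^2T)^{1/3}$. Whenever the estimator stops, double $B$ and begin a new phase. Once $B\ge T$, play $0$ in all remaining rounds. A phase begins with $\gamma=B/(2T)$, $\theta=0$ and no balls. In each round:

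1. Set $\theta\leftarrow\theta+m_t$.
2. While level $j=j(\theta)$ has no ball or $\|x(\theta)-o_j\|>\rho_j$:
   - If it has no ball, set $o_j=x(\theta)$ and $\rho_j=2^{-j/2}$. Otherwise double $\rho_j$.
   - Set $\theta\leftarrow\theta/2$.
3. Put $\theta_t=\theta$, $x_t=x(\theta)$, $q_t=q(\theta)$ and $e_t=-\theta/\|\theta\|$ (any unit vector if $\theta=0$).
4. Run the estimator with $\gamma_t=q_t+q_t(1-q_t)\langle m_t,e_t\rangle/B$. If $\chi_t=0$, play $e_t$. Otherwise play $z_t/(T\|z_t\|)$, which reveals $y_t$.
5. Set $\theta\leftarrow\theta+\hat g_t$.

Condition (3) holds in every phase, and $\gamma\le q_t/2\le\gamma_t\le1$.

**Lemma 3.** *With probability at least $1-2e^{-\lambda/8}$, the regret of a phase is $O(\lambda^2B)$.*

The proof is in Appendix B.

**Theorem 1.** *Against any adaptive adversary, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$R_T=O\Big(\min_{1\le k\le d}\big\{\lambda^2N_k(G)+\lambda^{10/3}(dk)^{2/3}T^{1/3}\big\}\Big).$$

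*Proof.* There are at most $1+\log_2T$ phases, so Lemmas 2 and 3 hold in all of them with probability at least $1-\delta$. Playing $0$ costs at most $T\le B$. Since the budgets double, $R_T$ is $O(\lambda^2)$ times the last budget. That budget is either the initial one or twice a budget satisfying (6). With $\gamma=B/(2T)$, inequality (6) implies $B=O(N_k(G)+\lambda^{4/3}(dk)^{2/3}T^{1/3})$. The initial budget obeys the same bound. □

### 4.3 Second-order regret bound

If no predictions are supplied, the player makes its own. In each phase, put $t_0=\lambda B/\sqrt\gamma$ and let

$$m_t=\text{the projection onto }\mathbb B^d\text{ of }\ \frac1{t+t_0}\sum_{i<t}\hat\ell_i.\tag{7}$$

**Theorem 2.** *With the predictions (7), Theorem 1 holds with $G$ replaced by the matrix with columns $\ell_t-m^*$, simultaneously for all $m^*\in\mathbb B^d$. In particular, $m^*$ may be the average of the realized losses.*

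*Proof.* Fix a phase, and let $V$ have columns $v_t=\ell_t-m^*$. Apply Lemma 2(iii) with $J_t=\sqrt\gamma I$. Since projection is nonexpansive, $m_t$ is within $\Xi/(\sqrt\gamma(t+t_0))$ of $(t+t_0)^{-1}\sum_{i<t}\ell_i$. Hence

$$g_t=v_t-\frac1{t+t_0}\sum_{i<t}v_i+r_t,\qquad\|r_t\|\le\frac{t_0+1+\Xi/\sqrt\gamma}{t+t_0}=\frac{O(t_0)}{t+t_0}.$$

The running-average operator has norm at most $2$ on $\ell_2$, by Hardy's inequality. Therefore $G'=VK+E$ with $\|K\|\le3$ and $\|E\|_F^2=O(t_0)$.

The quantity $(\sum_{i>k}\sigma_i^2)^{1/2}$ is the Frobenius distance to the matrices of rank at most $k$. Together with (3), this gives

$$N_k(G')\le3N_k(V)+2\sqrt d\|E\|_F\le3N_k(V)+O(B/\sqrt\lambda).$$

For large $C_0$, inequality (6) thus implies $B\le600(N_k(V)+\lambda^2dk/\sqrt\gamma)$. The proof of Theorem 1 now applies. □

### 4.4 General convex sets and convex losses

Under query feedback exploration is free, so we take $\gamma_t=\gamma=1$. Start with $B=\lambda^2d$ and double it whenever the estimator stops. Within a phase, put $L_t=\sum_{i\le t}\hat\ell_i$ and let $a_t$ be the projection of $-(L_{t-1}+m_t)/B$ onto $\mathcal A$. Once $B\ge T$, play any fixed action.

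**Theorem 3.** *Against any adaptive adversary, with probability at least $1-\delta$, this algorithm satisfies*

$$R_T=O\Big(\min_{1\le k\le d}\big\{\sqrt\lambda\,N_k(G)+\lambda^{5/2}dk\big\}\Big).$$

*Proof.* The function $\Phi(\theta)=\max_{x\in\mathcal A}\{-\langle\theta,x\rangle-B\|x\|^2/2\}$ is convex with a $1/B$-Lipschitz gradient, and $a_t=-\nabla\Phi(L_{t-1}+m_t)$. Hence $\Phi(L_t)-\Phi(L_{t-1})\le-\langle\hat\ell_t,a_t\rangle+\|\hat g_t\|^2/(2B)$. Summing and using Lemma 2(ii), we get for all $a^*\in\mathcal A$

$$\sum\langle\hat\ell_t,a_t-a^*\rangle\le\frac B2+\frac1{2B}\sum\|\hat g_t\|^2=O(B).$$

Replacing $\hat\ell_t$ by $\ell_t$ costs at most $2\Xi$, by Lemma 2(iii) with $J_t=I$ and $J_t=a_t^\top$. A phase therefore costs $O(\sqrt\lambda B)$, and (6) bounds the last budget as before. □

The action $a_t$ is determined before the random draws of round $t$. For differentiable convex losses $f_t$ with gradients of norm at most one, we may therefore take $\ell_t=\nabla f_t(a_t)$ and $m_t=0$. One directional derivative per round then gives

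$$\sum_tf_t(a_t)-\min_{a\in\mathcal A}\sum_tf_t(a)=\tilde O\Big(\operatorname{tr}\Big(\sum_t\nabla f_t(a_t)\nabla f_t(a_t)^\top\Big)^{1/2}+d^2\Big).$$

The gradients depend on the player's own randomness, so this application needs a bound in terms of the realized matrix.

### 4.5 Computationally efficient implementation

A round requires at most one eigendecomposition, or $O(d^3)$ arithmetic operations, and $O(d^2+d\log T)$ memory. Theorem 3 also uses one projection onto $\mathcal A$ per round.

## 5 Lower Bound

Let $\mathcal A=\mathbb B^d$. Put $\omega_k=(dk)^{2/3}T^{1/3}$ under bandit feedback and $\omega_k=dk$ under query feedback. Given $\sigma_1\ge\dots\ge\sigma_d\ge0$, let $\mathfrak R(\sigma)$ be the minimax expected regret over fixed sequences $\ell_t,m_t\in\mathbb B^d$ with $\sigma_i(G)\le\sigma_i$ for all $i$. Here the player may know $\sigma$.

**Theorem 4.** *Suppose $T\ge d^3$, $\sigma_1\ge1$ and $\sum_i\sigma_i^2\le T$. In both feedback models, up to factors polylogarithmic in $T$,*

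$$\mathfrak R(\sigma)\asymp\sum_{i=1}^d\sigma_i+\min_{0\le k\le d}\Big\{\Big(d\sum_{i>k}\sigma_i^2\Big)^{1/2}+\omega_k\Big\}.\tag{8}$$

*The lower bound holds for predictions that are constant in time.*

The proof is in Appendices C and D. Including $k=0$ lowers the minimum by at most $\omega_1$. So Theorems 1, 2 and 3 are optimal for all these spectra simultaneously, up to logarithmic factors and an additive $\omega_1$.

The second term of (8) is the price of not knowing the singular vectors. Appendix C shows that it disappears if the player is given a matrix upper bound on $GG^\top$.

The theorem also separates the two feedback models. Take $\sigma_1=d^{1/6}T^{1/3}$ and $\sigma_2=0$. The bandit regret is then $\tilde\Theta(\sqrt d\,\sigma_1)$, so the bound $\tilde O(\|G\|_{\rm tr}+\mathrm{poly}(d))$ of Theorem 3 is impossible under bandit feedback.

## 6 Conclusion

On the ball, the optimal bandit regret is the trace norm of the errors plus the cost of finding their directions. We have not optimized the logarithmic factors. The case $k=0$ of (8) is attained here only in expectation and with $\sum_i\sigma_i^2$ known. Removing these restrictions, and finding the analogue of (8) for other curved action sets, remain open.

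## References

[1] M. Azizyan, A. Krishnamurthy, and A. Singh. Extreme compressive sampling for covariance estimation. arXiv:1506.00898, 2015.

[2] S. Bubeck, N. Cesa-Bianchi, and S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. In *COLT*, 2012.

[3] M. Cohen, C. Musco, and J. Pachocki. Online row sampling. In *APPROX/RANDOM*, 2016.

[4] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.

[5] J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

[6] J. Duchi, M. Jordan, M. Wainwright, and A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Transactions on Information Theory*, 2015.

[7] D. Ezer, A. Peled-Cohen, and Y. Mansour. Stochastic linear bandits with parameter noise. arXiv:2601.23164, 2026.

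[8] R. Gill and B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[9] E. Hazan and S. Kale. Better algorithms for benign bandits. *JMLR*, 2011.

[10] S. Ito, S. Hirahara, T. Soma, and Y. Yoshida. Tight first- and second-order regret bounds for adversarial linear bandits. In *NeurIPS*, 2020.

[11] A. Jacobsen, D. Baudry, S. Ito, and N. Cesa-Bianchi. A perturbation approach to unconstrained linear bandits. arXiv:2603.28201, 2026.

[12] W. Kotłowski and G. Neu. Bandit principal component analysis. In *COLT*, 2019.

[13] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[14] C.-W. Lee, H. Luo, C.-Y. Wei, and M. Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. In *NeurIPS*, 2020.

[15] N. Maheswaranathan, L. Metz, G. Tucker, D. Choi, and J. Sohl-Dickstein. Guided evolutionary strategies: Augmenting random search with surrogate gradients. In *ICML*, 2019.

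[16] J. Mayo. Curvature-matched exploration: High-probability $\tilde O(\sqrt{dT})$ regret for adversarial linear bandits on the Euclidean ball. arXiv:2611.37836, 2026.

[17] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

[18] A. Rakhlin and K. Sridharan. Online learning with predictable sequences. In *COLT*, 2013.

[19] O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*, 2017.

[20] J. Zimmert and T. Lattimore. Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. In *COLT*, 2022.

## A Proof of Lemma 2

By (5) and $\epsilon\ge\alpha^2$, every round of the phase has $M_t\preceq(2+\sqrt2)I$ and $\operatorname{tr}M_t^{-1}\le4d$. Hence

$$s_t\le14,\qquad\|g_t\|^2\le4ds_t,\qquad\gamma_t\mathbf E_t\|\hat g_t\|^2\le12ds_t.\tag{9}$$

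Condition (3) and $B\le T$ give

$$\lambda^2d/\gamma\le B^2/\lambda^2,\qquad\epsilon\ge\lambda^3d/\gamma,\qquad\gamma\ge T^{-2}.\tag{10}$$

**Truncation.** Call round $t$ *typical* if $y_t^2\le\lambda s_t$ and $w_t^\top M_t^{-1}w_t\le\lambda\operatorname{tr}M_t^{-1}$. By Lemma 1(a), all rounds are typical except with probability $3Te^{-\lambda/4}$, and we work on this event. In a typical round,

$$c_t\le14\lambda/\gamma,\qquad\gamma_t\|\hat g_t\|^2\le56\lambda^2d/\gamma\le56B^2/\lambda^2.\tag{11}$$

We apply each concentration inequality to variables multiplied by the indicator of a typical round. The variables $c_t$, $\hat g_t$ and $\hat A_{t+1}-\hat A_t$ have conditional second moments at most $(2dT)^{O(1)}$. By Cauchy–Schwarz, the indicator changes their conditional means by at most $1/T$ in norm.

**Parts (ii) and (iii).** The stopping rule gives $d\sum c_t\le B^2+14\lambda d/\gamma$. Lemma 1(b), (10) and (11) then show, for all partial sums, that

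$$d\sum s_t\le3B^2,\qquad d\sum c_t\le2d\sum s_t+B^2/4.\tag{12}$$

Part (ii) follows from (9), (11), (12) and Lemma 1(b).

From now on, we stop every martingale just before $d\sum s_t$ would exceed $3B^2$. This is allowed because $s_t$ is predictable, and it changes nothing on the event (12). Part (iii) is then Lemma 1(d) with $v=36B^2$ and $b=15B/\lambda$, plus a total truncation bias of at most $1$.

**Part (i).** Fix a unit vector $u$ and a scale $h\in\{2^j\epsilon:0\le j\le\log_2(4T)\}$. Put $p_t=u^\top M_t^{-1}u$. Then

$$u^\top(\hat A_{t+1}-\hat A_t)u=\tfrac12c_tp_t(\zeta_t^2-1),$$

where $\zeta_t$ is conditionally standard normal. Let $X_t$ equal this quantity if the round is typical and $p_t\le2h/\epsilon$, and let $X_t=0$ otherwise.

Take $\eta=64\lambda d/h$. By (10) and (11), $\eta|X_t|\le O(1/\lambda)|\zeta_t^2-1|\le|\zeta_t^2-1|/8$. Cauchy–Schwarz gives

$$\mathbf E_t\big[X_t^2e^{\eta|X_t|}\big]\le\frac{h^2}{\epsilon^2\gamma}\,\mathbf E_t\big[y_t^4(\zeta_t^2-1)^2e^{|\zeta_t^2-1|/8}\big]=O\Big(\frac{h^2s_t^2}{\epsilon^2\gamma}\Big).$$

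Use $e^x\le1+x+x^2e^{|x|}/2$ and Ville's inequality, for both signs of $X_t$. Since $\sum s_t^2\le42B^2/d$, with probability at least $1-2e^{-\lambda d}$ all partial sums satisfy

$$\Big|\sum(X_t-\mathbf E_tX_t)\Big|\le\frac{\lambda d}\eta+O\Big(\frac{\eta h^2B^2}{\epsilon^2\gamma d}\Big)\le\frac h{64}+O\Big(\frac h\lambda\Big)\le\frac h{32}.\tag{13}$$

The middle step uses $\epsilon^2\gamma\ge\lambda^2B^2$. Take a union bound over $h$ and over a $1/(8T)$-net of the sphere with at most $(17T)^d$ points. The failure probability is at most $e^{-\lambda/2}$.

We now argue by induction, starting from $\hat A_1=A_1$. Suppose (i) holds up to time $t$, and write $A=A_{t+1}$ and $Z=\hat A_{t+1}-A$. For every $i\le t$,

$$M_i^{-1}\preceq\hat A_i/\epsilon\preceq2A/\epsilon.$$

For $u$ in the net, choose $h$ with $u^\top Au\le h\le2u^\top Au$. Then $p_i\le2h/\epsilon$ for all $i\le t$, so (13) gives $|u^\top Zu|\le h/32+1\le u^\top Au/8$.

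It follows that $\|Z\|\le\|A\|/4$. Also $\|A\|\le\epsilon+4T\le2T\epsilon$. Approximating an arbitrary unit vector $u$ by a net point yields

$$|u^\top Zu|\le\frac{u^\top Au}8+\frac{\|A\|}{8T}\le\frac{u^\top Au}2.$$

This proves (i) at time $t+1$.

**Part (iv).** Let $\sigma_i$ be the singular values of $G'$, and suppose (6) fails for some $k$. We show that (5) holds after the last round. Its second condition follows from (i).

The maps $X\mapsto X^{-1}$ and $X\mapsto X^{-1/2}$ reverse the semidefinite order. So (i) gives the third condition:

$$\operatorname{tr}M_{t+1}^{-1}\le2\sum_i\frac{\epsilon+\sigma_i^2}{\epsilon+\alpha\sqrt{\epsilon+\sigma_i^2}}\le2d+\frac{2\|G'\|_{\rm tr}}\alpha\le4d.$$

For the first condition, $\epsilon\ge4$ implies $\hat A_t\succeq A_t/2\succeq A_{t+1}/4$. Therefore $M_t\preceq4\epsilon A_{t+1}^{-1}+2\alpha A_{t+1}^{-1/2}$. By concavity of $\log\det X$ and $\operatorname{tr}X^{1/2}$,

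$$s_t\le4\epsilon\log\frac{\det A_{t+1}}{\det A_t}+4\alpha\big(\operatorname{tr}A_{t+1}^{1/2}-\operatorname{tr}A_t^{1/2}\big).$$

Summing over the phase gives

$$d\sum s_t\le4d\epsilon\sum_i\log(1+\sigma_i^2/\epsilon)+4B\|G'\|_{\rm tr}.$$

If $\epsilon=\alpha^2$, the first term on the right is at most $4B\|G'\|_{\rm tr}$, because $\log(1+x^2)\le x$ for $x\ge0$. Otherwise, bound the first $k$ logarithms by $\lambda$ and the others by $\sigma_i^2/\epsilon$. The term is then at most $4\lambda^2dkB/\sqrt\gamma+4d\sum_{i>k}\sigma_i^2$.

In both cases, the failure of (6) gives $d\sum s_t\le B^2/10$. Hence $d\sum c_t<B^2$ by (12), which proves (iv).

The failure probabilities above sum to at most $e^{-\lambda/8}$. □

## B Proof of Lemma 3

It suffices to compete with all $u$ such that $\|u\|\le1-1/T$, at an extra cost of $1$. There are $O(\log T)$ levels. A radius is doubled only while it is below $2$, so each level has $O(\log T)$ possible radii. The phase therefore contains $O(\log^2T)$ halvings.

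**Estimated losses.** Define

$$\Phi(\theta)=\|\theta\|-B\log(1+\|\theta\|/B),\qquad\Psi(\theta)=\Phi(\theta)+\langle\theta,u\rangle.$$

Then $\Psi(0)=0$, and $\Psi\ge-B\log T$ because $\log(1+x)\le\log T+x/T$. The function $\Phi$ is convex with gradient $-x(\theta)$, and it is a concave function of $\|\theta\|^2$. These two properties give

$$\Psi(\theta+m)-\Psi(\theta)\le\langle m,u-x(\theta+m)\rangle,\qquad\Psi(\theta+g)-\Psi(\theta)\le\langle g,u-x(\theta)\rangle+\frac{\|g\|^2}{2(B+\|\theta\|)}.\tag{14}$$

Consider a halving at level $j$. We have $B+\|\theta\|\ge2^jB$ and

$$\|x(\theta)-u\|^2\le2-2\langle x(\theta),u\rangle=2\,\frac{B+\|\theta\|+\langle\theta,u\rangle}{B+\|\theta\|}.$$

Consequently,

$$\Psi(\theta/2)-\Psi(\theta)\le B-\tfrac12\big(\|\theta\|+\langle\theta,u\rangle\big)\le\tfrac32B-2^{j-2}B\|x(\theta)-u\|^2.\tag{15}$$

For each visited level $j$, let $D_j$ be the largest value of $\|x(\theta)-u\|$ at a halving of that level. Sum (14) and (15) over the phase. In a round with a halving, replacing the target action after Step 1 by $x_t$ costs at most $2$. Since $B/(B+\|\theta_t\|)\le2\gamma_t$, Lemma 2(ii) bounds the sum of the quadratic terms by $O(B)$. We obtain

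$$\sum\langle\hat\ell_t,x_t-u\rangle\le O(\lambda^2B)-\sum_j2^{j-2}BD_j^2.\tag{16}$$

**Estimation noise.** Rounds played at level $j$ have $\gamma_t\ge2^{-j-2}$. For each level $j$ and each possible radius $\rho$, apply Lemma 2(iii) to the two sequences

$$2^{-j/2-1}\mathbf 1\{j(\theta_t)=j\}\,I,\qquad2^{-j/2-1}\mathbf 1\{j(\theta_t)=j,\ \|x_t-o_j\|\le\rho\}\,\frac{(o_j-x_t)^\top}\rho.$$

They are predictable and do not depend on $u$. Write $u-x_t=(u-o_j)+(o_j-x_t)$, and let $\rho_j$ be the final radius. Then

$$\sum_{t:\,j(\theta_t)=j}\langle\hat g_t-g_t,u-x_t\rangle\le2^{j/2+1}\Xi\,(\|u-o_j\|+\rho_j).$$

Both the center $o_j$ and the point that caused the last doubling, if any, are within $D_j$ of $u$. Hence $\|u-o_j\|+\rho_j\le2^{-j/2}+5D_j$. Together with its negative term in (16), level $j$ contributes at most

$$2\Xi+10\cdot2^{j/2}\Xi D_j-2^{j-2}BD_j^2\le2\Xi+100\,\Xi^2/B=O(\lambda B).$$

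Thus $\sum\langle\ell_t,x_t-u\rangle=O(\lambda^2B)$ for all $u$ at once.

**Played actions.** Put $r_t=\langle\ell_t,e_t\rangle$. Exploring actions have norm $1/T$, and $\|(1-q_t)e_t-x_t\|\le B/T$. Therefore

$$\langle\ell_t,a_t-x_t\rangle\le\frac{B+1}T+(q_t-\gamma_t)r_t+(\gamma_t-\chi_t)r_t.$$

By the choice of $\gamma_t$,

$$(q_t-\gamma_t)r_t=-\frac{q_t(1-q_t)}B\,r_t\big(r_t-\langle g_t,e_t\rangle\big)\le\frac{\|g_t\|^2-q_t(1-q_t)r_t^2}{2B}.$$

The martingale difference $(\gamma_t-\chi_t)r_t$ has conditional variance at most $4q_t(1-q_t)r_t^2$. In Lemma 1(c) with $\eta=1/(8B)$, the variance term is canceled by the negative term above. Lemma 2(ii) now gives $\sum\langle\ell_t,a_t-x_t\rangle=O(\lambda B)$. □

## C Proof of Theorem 4

**Upper bound.** For $k\ge1$, use Theorems 1 and 3 with $\delta=1/T$.

For $k=0$ under bandit feedback, run a single phase with no halving or stopping, a fixed matrix $M_t=M$, and $\gamma_t=B/(B+\|\theta_t\|)$. Then $\mathbf E_ta_t=x_t$. For a fixed loss sequence, (4) and (14) give, for any $B>0$,

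$$\mathbf ER_T\le1+B\log T+\frac{3\operatorname{tr}(M^{-1})\operatorname{tr}(MGG^\top)}{2B}.$$

Take $M=I$ and $B^2=d\sum_i\sigma_i^2$. A player with query feedback can simulate this algorithm.

If a positive definite $\Sigma\succeq GG^\top$ is known, the choice $M=\Sigma^{-1/2}$ and $B=\operatorname{tr}\Sigma^{1/2}$ gives $\tilde O(1+\operatorname{tr}\Sigma^{1/2})$, as claimed in Section 5.

**Reduction of the lower bound.** We show that, for every $1\le r\le d$,

$$\mathfrak R(\sigma)=\tilde\Omega(r\sigma_r),\qquad\mathfrak R(\sigma)=\tilde\Omega\big(\min\{\sqrt{dr}\,\sigma_r,\omega_r\}\big).\tag{17}$$

The first bound yields the first term of (8), because $\sum_i\sigma_i\le(1+\log d)\max_rr\sigma_r$.

For the second term, let $W=\max_r\min\{\sqrt{dr}\,\sigma_r,\omega_r\}$, and let $k\in\{0,\dots,d\}$ be the largest index with $\omega_k\le W$. Every $r>k$ has $d\sigma_r^2\le W^2/r$. So the minimum in (8) is at most $W(1+\sqrt{1+\log d})$.

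Put $\Lambda=C_1\log T$ with $C_1$ large. We use random, unbounded losses, extend the player arbitrarily to out-of-range feedback, and rescale at the end. In each construction:

- The expected regret before rescaling is $\Omega(\Lambda^{-3/2})$.
- $\mathbf E\|\ell_t\|^2=O(d+\Lambda)$.
- The rescaled sequence is admissible on an event $\mathcal E$ of probability $1-O(Te^{-\Lambda})$.

Since $|R_T|\le2\sum\|\ell_t\|$, Cauchy–Schwarz shows that the complement of $\mathcal E$ contributes at most half of the expected regret. Some fixed admissible sequence therefore attains the other half. To verify $\mathcal E$, we use that an $a\times b$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt b+\sqrt{2\Lambda}$ with probability at least $1-e^{-\Lambda}$ [4].

**First bound in (17).** Work in the first $r$ coordinates. Let $m_t=0$ and $\ell_t=\theta+h_t$, where $\theta\sim\mathcal N(0,\frac rTI_r)$ and the $h_t$ are independent standard Gaussians.

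Each observation adds a matrix of trace at most one to the posterior precision $P$ of $\theta$. Thus $\operatorname{tr}P\le2T$ and $\operatorname{tr}P^{-1}\ge r^2/(2T)$. As $\mathbf E\|\theta\|^2=r^2/T$, the posterior mean has expected norm at most $r/\sqrt{2T}$. On the other hand, $\mathbf E\|\theta\|\ge\sqrt{2/\pi}\,r/\sqrt T$. Comparing with the action $-\theta/\|\theta\|$ gives

$$\mathbf ER_T\ge\big(\sqrt{2/\pi}-\sqrt{1/2}\big)r\sqrt T\ge r\sqrt T/12.$$

With the required probability, $\|\ell_t\|=O(\sqrt{\Lambda r})$ for all $t$ and $\|G\|=O(\sqrt{\Lambda T})$. Multiply the losses by $\sigma_r/(\Lambda\sqrt T)$. The result is admissible because $r\sigma_r^2\le T$, and its regret is $\Omega(r\sigma_r/\Lambda)$.

**Second bound in (17).** Write $\mathbb R^d=\mathbb R\times\mathbb R^n$ with $n=d-1$, and let $\mathbf e=(1,0)$. Errors occur only when independent variables $\xi_t\sim\mathrm{Bernoulli}(p)$ equal one. They hide a vector $v\in\mathbb R^n$ as follows.

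- If $r\le4$, put $s=1$. Let $v$ be uniform on $[-\frac1{4\sqrt n},\frac1{4\sqrt n}]^n$, let the $\zeta_t$ be independent standard exponentials, and set $g_t=\xi_t\zeta_t(1,v)$.
- If $r\ge5$, put $s=r-2$. Let $v$ and $U\in\mathbb R^{n\times s}$ have independent $\mathcal N(0,1/n)$ entries. With independent $(\zeta_t,h_t)\sim\mathcal N(0,I_{s+1})$, set
$$g_t=\xi_t\Big(\frac{\zeta_t}{\sqrt s},\ \frac vs+\frac{Uh_t}{\sqrt s}\Big).$$

In both cases $\operatorname{rank}G\le r$, $r/4\le s\le n$, $\mathbf E\|v\|^2\le1$ and $\mathbf E\|v\|^4\le3$. Put $H=ns^2/\Lambda$.

**Lemma 4.** *Suppose a player adaptively chooses $z_t\in\mathbb B^d$ and then observes $\xi_t$ and $\langle g_t,z_t\rangle$. Let $\Delta=\mathbf E\sum_t\|z_t+\mathbf e\|^2$. Every bounded estimator $\hat v$ satisfies*

$$\mathbf E\|\hat v-v\|^2\ge\frac1{70}\exp\Big(-\frac{p\Delta}{4H}\Big).$$

We prove this in Appendix D. Choose the parameters as follows:

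- Under bandit feedback, $p=\min\{1,(ns^4/T)^{1/3}\}$, $Q=pT$ and $\nu^2=H/(pT)$.
- Under query feedback, $p=H/T$, $Q=ns^2$ and $\nu^2=1/\Lambda$.

Put $\mu=p/(s\nu)$. Since $T\ge d^3$, both choices satisfy $p\le1$, $Q\ge\max\{pT,ns^2\}$, $\nu^2\le1/\Lambda$ and $\mu^2\le\Lambda$.

Take $m_t=\mu\mathbf e$ if $s\ge3$, and $m_t=(\mu-p)\mathbf e$ if $s=1$. Given the hidden parameters, $\ell_t=m_t+g_t$ has mean $\mu\vartheta$, where $\vartheta=(1,\nu v)$. For $\|a\|\le1$,

$$\langle\vartheta,a\rangle+\|\vartheta\|\ge\tfrac12\|a+\vartheta\|^2-\tfrac12(\|\vartheta\|-1)^2.$$

Since $\|\vartheta\|-1\le\nu^2\|v\|^2/2$, this gives

$$\mathbf ER_T\ge\mu\Big(\frac Y2-\frac38\nu^4T\Big),\qquad Y=\mathbf E\sum_t\|a_t+\vartheta\|^2.$$

We claim that $Y\ge\nu^2T/200$. We may assume $Y\le\nu^2T$. Under bandit feedback, $z_t=a_t$, so $\Delta\le2Y+2\nu^2T\le4\nu^2T$. Under query feedback, we scale the queries into the ball and get $\Delta\le4T$. In both cases $p\Delta\le4H$. Applying Lemma 4 to the last $n$ coordinates of $-a_t/\nu$, for each $t$, proves the claim. Hence

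$$\mathbf ER_T\ge\frac{\mu\nu^2T}{800}=\frac{\nu pT}{800s}\ge\frac{\sqrt{nQ}}{800\Lambda^{3/2}}.$$

With probability $1-O(Te^{-\Lambda})$, at most $\Lambda Q$ rounds have $\xi_t=1$ and the following bounds hold.

- If $s=1$, every $\zeta_t\le\Lambda$.
- If $s\ge3$, then $\|v\|,\|U\|=O(\sqrt\Lambda)$ and every $\|(\zeta_t,h_t)\|=O(\sqrt{\Lambda s})$. The matrix with columns $\xi_t(\zeta_t,h_t)$ has norm $O(\sqrt{\Lambda Q})$.

On this event, $\|\ell_t\|,\|m_t\|=O(\Lambda)$ and $\|G\|=O(\Lambda^{3/2}\sqrt{Q/s})$. Multiplying losses and predictions by $\Lambda^{-2}\min\{1,\sigma_r\sqrt{s/Q}\}$ makes the sequence admissible. Therefore

$$\mathfrak R(\sigma)=\Omega\big(\Lambda^{-7/2}\min\{\sqrt{nQ},\sqrt{ns}\,\sigma_r\}\big).$$

Under query feedback, $\sqrt{nQ}=ns$. Under bandit feedback, $\sqrt{nQ}=\min\{\sqrt{nT},(ns)^{2/3}T^{1/3}\}$, and $\sqrt{nT}\ge\sqrt{ns}\,\sigma_r$. This proves (17). □

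## D Proof of Lemma 4

Let $\mathcal H_t$ consist of the player's random seed and its first $t$ observations. Write $z_t=(\beta,b)$. Rounds with $z_t=0$ reveal nothing about the hidden parameters and are ignored. We always have $\|z_t+\mathbf e\|^2\ge\|b\|^2$, and $\|z_t+\mathbf e\|^2\ge1/4$ when $\beta>-1/2$.

### D.1 The case $s=1$

Put $X=\beta+\langle v,b\rangle$. Let $K_t$ be the relative entropy of the posterior of $v$ with respect to its prior, and let $I_t=\mathbf EK_t$. Then $I_t-I_{t-1}=p\,\mathbf E\iota_t$, where $\iota_t$ is the mutual information between $v$ and $\zeta_tX$ under the posterior at time $t-1$.

Suppose $\beta\le-1/2$. Then $x=X/\beta$ satisfies $|x-1|\le\|b\|/2$. The relative entropy of the law of $\zeta_tX$, given $v$, with respect to that of $\zeta_t\beta$ is $x-1-\log x\le(x-1)^2$. Hence $\iota_t\le\|b\|^2$.

Suppose $\beta>-1/2$. Rescale $z_t$ to unit length, which does not change $\iota_t$. If $\|b\|\le1/2$, then $|X|\ge1/2$. Otherwise some $|b_i|\ge1/(2\sqrt n)$, and the prior density of $X$ is at most $4n$. As $|X|\le2$, in both cases the prior mean of $\exp(\frac12|\log|X||)$ is at most $20n$. The Donsker–Varadhan inequality gives

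$$\mathbf E\big[\,|\log|X||\;\big|\;\mathcal H_{t-1}\big]\le2K_{t-1}+2\log(20n).$$

The observation consists of a sign and the number $\log|X|+\log\zeta_t$. A real variable with mean absolute value $a$ has differential entropy at most $1+\log(2a)$. The entropy and mean absolute value of $\log\zeta_t$ are absolute constants. Hence

$$\iota_t\le O(1)+\log\big(\log(20n)+K_{t-1}\big)\le O(\log T)+K_{t-1}/T.$$

Combining the two cases,

$$I_t\le(1+1/T)I_{t-1}+O(p\log T)\,\mathbf E\|z_t+\mathbf e\|^2,$$

so $I_T=O(p\Delta\log T)$. The prior entropy of $v$ is $-n\log(2\sqrt n)$. Since Gaussians maximize entropy for a given second moment, $\mathbf E\|\hat v-v\|^2\ge(8\pi e)^{-1}e^{-2I_T/n}$. This proves the lemma for large $C_1$.

### D.2 The case $s\ge3$

Add independent $\mathcal N(0,\varepsilon/s)$ noise to each observation with $\xi_t=1$. Our bound will not depend on $\varepsilon>0$. As $\varepsilon\to0$, the joint density of the parameters and observations converges almost everywhere, and hence in total variation. Both sides of the lemma then converge, because $\hat v$ is bounded and the law of $v$ is fixed.

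With this noise, the posterior density $\pi_t(v,U)$ is a Gaussian density times a bounded smooth function whose logarithmic gradient grows polynomially. This justifies the integrations by parts below.

**A Fisher information potential.** Put $S_v=\nabla_v\log\pi_t\in\mathbb R^n$ and $S_U=\nabla_U\log\pi_t\in\mathbb R^{n\times s}$, and define

$$F_t=snI+\mathbf E\big[sS_vS_v^\top+S_US_U^\top\mid\mathcal H_t\big].$$

Then $F_0=3snI$ and $F_t\succeq snI$.

If $\xi_t=1$, the observation has law $\mathcal N(\langle v,b\rangle/s,D/s)$, where $D=\beta^2+\|U^\top b\|^2+\varepsilon$. Let $\tau$ be its standardized value. The scores $S_v$ and $S_U$ increase by

$$\frac{\tau b}{\sqrt{sD}}\qquad\text{and}\qquad\frac{(\tau^2-1)\,b\,(U^\top b)^\top}D,$$

respectively. Both increments have mean zero given $(v,U,\mathcal H_{t-1})$. With $\kappa=\mathbf E[1/D\mid\mathcal H_{t-1}]$, it follows that

$$\mathbf E[F_t\mid\mathcal H_{t-1}]\preceq F_{t-1}+3p\kappa\,bb^\top.$$

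By concavity of $\log\det$,

$$\mathbf E[\log\det F_t\mid\mathcal H_{t-1}]-\log\det F_{t-1}\le3p\kappa\,b^\top F_{t-1}^{-1}b.\tag{18}$$

**A Hardy inequality.** We claim that, whatever the player has learned,

$$\kappa\,b^\top F_{t-1}^{-1}b\le\frac1{(s-2)^2}\le\frac9{s^2}.\tag{19}$$

Assume $b\ne0$, and put $c=F_{t-1}^{-1}b/(b^\top F_{t-1}^{-1}b)$, so that $\langle c,b\rangle=1$. The vector field $U\mapsto c\,(U^\top b)^\top/D$ has divergence

$$\frac sD-\frac{2\|U^\top b\|^2}{D^2}\ge\frac{s-2}D.$$

Integrate by parts against $\pi_{t-1}$ and apply Cauchy–Schwarz. With $S_U$ taken at time $t-1$,

$$(s-2)\kappa\le-\mathbf E\Big[\frac{c^\top S_UU^\top b}D\ \Big|\ \mathcal H_{t-1}\Big]\le\sqrt{c^\top F_{t-1}c}\,\sqrt\kappa.$$

Since $c^\top F_{t-1}c=1/(b^\top F_{t-1}^{-1}b)$, this proves (19).

**Summing over rounds.** If $\beta>-1/2$, we use (19). If $\beta\le-1/2$, then $\kappa\le4$ and $b^\top F_{t-1}^{-1}b\le\|b\|^2/(sn)\le\|b\|^2/s^2$. In both cases, the right side of (18) is at most $108p\|z_t+\mathbf e\|^2/s^2$. Therefore

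$$\mathbf E\log\frac{\det F_T}{\det F_0}\le\frac{108p\Delta}{s^2}.$$

Integration by parts against $\pi_T$ gives $\mathbf E[(v-\hat v)S_v^\top\mid\mathcal H_T]=-I$. The matrix Cauchy–Schwarz inequality then yields

$$\mathbf E\big[(v-\hat v)(v-\hat v)^\top\mid\mathcal H_T\big]\succeq\big(\mathbf E[S_vS_v^\top\mid\mathcal H_T]\big)^{-1}\succeq sF_T^{-1}.$$

By the arithmetic–geometric mean inequality and Jensen's inequality,

$$\mathbf E\|\hat v-v\|^2\ge sn\,\mathbf E\big[(\det F_T)^{-1/n}\big]\ge\frac13\exp\Big(-\frac{108p\Delta}{ns^2}\Big).$$

This implies the lemma once $\Lambda\ge432$. □
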